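# An inverse-Ackermann limit to the effective parallel processing capacity of task graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the task-graph model of multitasking, tasks are the edges of a bipartite graph, and they can run together only if they form an induced matching. Petri et al. studied the expected number of tasks that can be run out of $\gamma$ chosen uniformly at random, and found that it grows sublinearly in random networks. We determine how far the best wiring can improve on this. At a fixed density of at most $1/2$, a network built for one load $\gamma$ can attain order $\sqrt\gamma$, and no more. We prove that the largest fraction of this optimum that one network can guarantee at every load up to $\Gamma$ is $\Theta(2^{-R(\Gamma)})$, where $R$ is an inverse Ackermann function. The upper bound holds for all task graphs. The matching construction is explicit and $d$-regular, for every even layer size $N$ and every $d\le N/2$. In the large-network limit at fixed density, every reward curve is $o(\sqrt\gamma)$. For densities up to $1/2$, curves of order $\gamma^{1/2-o(1)}$ nevertheless exist, whereas random wiring gives $O(\log\gamma)$.

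---

A network that reuses its representations can support many tasks, but it pays in interference when several are requested at once. A simple model of this cost treats each task as an edge from an input node to an output node [1, 2]. Two tasks interfere if they share a node or are joined by a third task.

Petri et al. [3] pointed out that the largest interference-free set says little about a network that does not choose its own workload. They introduced an *effective* capacity, in which the environment requests $\gamma$ tasks at random. Under their graded reward scheme, the network earns the size of the largest interference-free subset of the request. Using simulations and a degree-based approximation, they found reward curves that grow sublinearly in $\gamma$ and, at fixed density, do not depend on network size. Their analysis concerns random graphs. It leaves open how much of the limitation comes from sharing and how much from random wiring.

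The closest rigorous results are those of Alon et al. [4, 5], who studied the worst matching of a prescribed size. They showed that every $d$-regular task graph with $N$ nodes per layer has a perfect matching of which only a fraction $O(d^{-1/2})$ can run together. For perfect matchings, they showed this to be tight up to a logarithmic factor. Their counting argument also gives a square-root ceiling for random requests at each separate load. In another direction, results on cliques sampled from graphons show that general dependency graphs allow growth with any exponent between 0 and 1 [6, 7]. Those results do not impose the structure of a task graph. Neither line of work determines the best *curve* that one task graph can have.

Here we solve that problem up to absolute constant factors. Wiring that serves one load obstructs wiring that serves much larger loads. When this conflict is managed optimally, the network loses a factor of two for each level of the Ackermann hierarchy that its range of loads spans. We prove this through a construction and a matching impossibility theorem. Complete proofs are in the Supplemental Materials.

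## Results

### Effective capacity at a known load

A *task graph* $G$ is a simple bipartite graph with input set $I$, output set $O$ and task set $E\subseteq I\times O$. We write $|I|=|O|=N$ and $|E|=M\ge1$, and call $\rho=M/N^2$ the *density*. A set of tasks is *independent* if it is an induced matching of $G$. For $T\subseteq E$, let $\alpha(T)$ be the size of the largest independent subset of $T$. The graded reward at load $\gamma\in\{1,\dots,M\}$ is

$$\tilde\phi_G(\gamma)=\mathbb E\,\alpha(T),\qquad T\text{ a uniformly random }\gamma\text{-subset of }E.$$

This is the quantity that is defined, and then approximated, in [3].

Random wiring performs poorly. Take a uniformly random task graph of fixed density, and let $N\to\infty$. The expected number of independent $k$-subsets of $T$ tends to $\binom\gamma k(1-\rho)^{k(k-1)}$, so the limiting reward is $O_\rho(\log\gamma)$. For designed wiring, the benchmark is

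$$\Phi(\gamma)=\min\{\gamma,\sqrt{\gamma/\rho}\}.$$

**Proposition 1.** *Every task graph satisfies $\tilde\phi_G(\gamma)\le6\,\Phi(\gamma)$. If $N$ is even and $1\le d\le N/2$, then for each $\gamma\le dN$ some $d$-regular task graph satisfies $\tilde\phi_G(\gamma)\ge\Phi(\gamma)/240$.*

The upper bound is the counting argument of [4], applied to random requests. We use the proposition only as a point of comparison. The graph that attains it depends on $\gamma$.

### Effective capacity at an unknown load

Define the Ackermann hierarchy by

$$A_1(x)=2x,\qquad A_{r+1}(x)=A_r^{(x)}(1),$$

where the superscript denotes iteration. Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. Put

$$q=\lceil4/\rho\rceil,\qquad R(\Gamma)=\min\{r\ge1:A_r(q)\ge\Gamma\}.$$

This is a two-parameter inverse Ackermann function, of the kind familiar from the analysis of set union [8]. At fixed density it tends to infinity, extremely slowly.

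**Theorem 1.**

*(a) For every task graph $G$ and every $1\le\Gamma\le M$, there is a load $\gamma\le\Gamma$ with*

$$\tilde\phi_G(\gamma)\le2^{13}\cdot2^{-R(\Gamma)}\,\Phi(\gamma).$$

*(b) For every even $N$, every $1\le d\le N/2$ and every $1\le\Gamma\le dN$, there is a $d$-regular task graph $G$ with*

$$\tilde\phi_G(\gamma)\ge2^{-8}\cdot2^{-R(\Gamma)}\,\Phi(\gamma)\qquad\text{for all }\gamma\le\Gamma.$$

For the parameters in (b), not knowing the load therefore costs a factor of $\Theta(2^{R(\Gamma)})$. The constants do not depend on size, density or range of loads. The cost is bounded in sufficiently sparse networks, since $R(\Gamma)\le2$ when $q\ge\log_2\Gamma$. It is unbounded at fixed density.

### Size-independent reward curves

Fix a rational $\rho\in(0,1]$. A *limit curve of density $\rho$* is a pointwise limit $\psi(\gamma)=\lim_i\tilde\phi_{G_i}(\gamma)$, where the $G_i$ are task graphs of density $\rho$ whose sizes tend to infinity. This makes precise the notion of a reward curve that does not depend on network size.

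**Theorem 2.**

*(a) Every limit curve of density $\rho$ satisfies $\psi(\gamma)=o(\sqrt\gamma)$. Moreover,*

$$\psi(\gamma)\le2^{13}\cdot2^{-R(\gamma)}\,\Phi(\gamma)\qquad\text{for infinitely many }\gamma.$$

*(b) If $\rho\le1/2$, some limit curve of regular task graphs of density $\rho$ satisfies*

$$\psi(\gamma)\ge2^{-9}R(\gamma)^{-2}\cdot2^{-R(\gamma)}\,\Phi(\gamma)\qquad\text{for all }\gamma.$$

For $\rho\le 1/2$, the fastest growth that a limit curve can sustain at all loads is thus $\sqrt\gamma\;2^{-(1+o(1))R(\gamma)}$.

### Reserved address digits let many scales coexist

To serve one load, it suffices to plant an induced union of about $\sqrt{\gamma/\rho}$ complete bipartite *modules*, each large enough to receive a request with constant probability. Different loads need modules of different sizes. The difficulty is that the modules of one size create edges between the modules of another.

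We give the nodes binary addresses. Each scale uses only the nodes whose addresses vanish on a reserved set of digits. Its tasks preserve those digits and flip all other digits in an initial segment of the address. A task then causes no interference at another scale if it flips one of that scale's reserved digits.

Reserving $r$ digits costs a factor $2^r$ in reward. All scales are compatible if their reserved sets decrease lexicographically as the initial segment grows. Such decreasing sequences can have Ackermannian length [9]. Starting from scale $x$, one reserved digit lasts until scale $2x$, two last until $2^x$, and $r$ last until $A_r(x)$ (Section S2).

### Each Ackermann level costs two bits

For the converse, we must find comparable structure in an arbitrary graph. A *profile* is a probability distribution $\pi$ on $I\times O$ that is supported on $E$. Let $\mu$ and $\nu$ be its marginals, and let $D$ denote relative entropy from the uniform distribution, in bits. Define the *cost* and the *crosstalk* of $\pi$ by

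$$c(\pi)=D(\mu)+D(\nu),\qquad\kappa(\pi)=(\mu\otimes\nu)(E).$$

A reward of $a\sqrt{\gamma/\rho}$ at a large load yields a profile with small crosstalk and cost at most $2\log_2(1/a)+8$ (Section S3).

The main step shows that, among many profiles at well-separated scales, some can be averaged so that the crosstalk stays small and the bound on the cost drops by almost two bits (Section S4). The result is again a profile, so the step can be repeated. Each repetition needs one more Ackermann level of loads. Since cost is nonnegative, at most $\log_2(1/a)+O(1)$ repetitions are possible (Section S5).

## Discussion

The sublinear graded reward reported in [3] holds for every wiring of fixed density. Its rate, however, depends heavily on the wiring, and design raises it from logarithmic to nearly square-root growth. The degrees of the task graph cannot detect this. Our examples are regular, and so is a disjoint union of copies of $K_{d,d}$, whose reward never exceeds $1/\rho$.

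The two halves of Theorem 1 have different uses. We have $R(\Gamma)\le4$ for all $\Gamma$ up to a tower of 65,536 twos, so one network is within a fixed factor of optimal at all physically meaningful loads. The impossibility result is asymptotic. It shows that the square-root ceiling, although tight at each load, is not tight for a whole curve, and that the loss in our construction is necessary.

Packing many large induced matchings into one graph is the subject of Ruzsa–Szemerédi theory [10, 11], which also has an ordered variant [12]. Separating matchings by coordinates is familiar from the hypercube examples in that theory. Unions of blown-up matchings at several scales have been used for other purposes, for instance by Tomon [13]. The feature that matters here is that every scale in a prescribed range must be present and must remain induced. Our converse follows the spirit of Fox's entropy proof of the removal lemma [14]. It borrows the reduction of correlations by conditioning [15], a spectral form of weak regularity [16], and a dyadic averaging argument of the kind used in density prediction [17].

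The results concern two-layer graphs, binary interference, uniform requests and the graded reward. Our networks earn their reward from selected tasks at each load, so they give no comparable guarantee for adversarial requests or for the all-or-nothing reward of [3]. We have not optimized the constants, and a factor of order $R(\gamma)^2$ separates the two parts of Theorem 2.

## Methods

**Notation.** Logarithms are to base 2, and $[L]=\{1,\dots,L\}$. For a load $\gamma$ we write $z=\sqrt{\gamma/\rho}$. Then $\gamma/M=z^2/N^2$, $1\le z\le N$ and $\gamma\le z^2$. If $\gamma\ge1/\rho$, then $\Phi(\gamma)=z\le\gamma$. A fixed set of $k$ tasks lies in $T$ with probability at most $(\gamma/M)^k$.

**Ackermann functions.** The function $A_r(x)$ is increasing in $x$, nondecreasing in $r$, and at least $2x$. We use

$$A_r^{(j)}(x)\le A_{r+1}(x+j),\qquad A_r(x+j)\le A_{r+j}(x)\quad(x\ge3).\tag{1}$$

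The first inequality follows from $x\le A_r^{(x)}(1)$. The second follows by iterating $A_{r+1}(x)=A_r(A_{r+1}(x-1))\ge A_r(x+1)$.

**Entropy.** We write $H$ for entropy, $\mathrm I$ for mutual information and $h$ for binary entropy. For a distribution $\sigma$ on a finite set $\Omega$, we have $D(\sigma)=\log|\Omega|-H(\sigma)$, which is nonnegative and convex. For a profile, $\Omega=I\times O$.

If an event has probability $p$ under $\sigma$ and $p'$ under $\sigma'$, the data processing inequality gives

$$\mathrm{KL}(\sigma\|\sigma')\ge p\log(1/p')-h(p).\tag{2}$$

In particular, for $\beta>0$,

$$|S|\le2^{-\beta}|\Omega|\quad\Longrightarrow\quad\sigma(S)\le\frac{D(\sigma)+1}{\beta}.\tag{3}$$

---

# Supplemental Materials

## S1. Elementary bounds on the reward

An induced matching is determined by its set of inputs and its set of outputs. Hence, as in [4],

$$\Pr[\alpha(T)\ge k]\le\binom Nk^2\Big(\frac\gamma M\Big)^k\le\Big(\frac{ez}k\Big)^{2k}.$$

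Summing over $k$ gives $\tilde\phi_G(\gamma)\le2ez+\sum_{k\ge1}4^{-k}\le6z$. Since also $\tilde\phi_G(\gamma)\le\gamma$, the upper bound in Proposition 1 follows.

In a $d$-regular task graph, each task interferes with at most $2d(d-1)\le2\rho(M-1)$ others. The dependency graph on $T$ therefore has expected average degree at most $2\rho\gamma$. Turán's bound and Jensen's inequality give

$$\tilde\phi_G(\gamma)\ge\frac\gamma{1+2\rho\gamma}\ge\frac13\min\{\gamma,1/\rho\}.\tag{S1}$$

## S2. Construction of the task graphs

The first lemma is a version of the standard construction of long controlled decreasing sequences [9, Section 6].

**Lemma S1.** *For all integers $r,x\ge1$, there are vectors $g_\ell\in\mathbb Z_{\ge0}^r$, indexed by $x\le\ell<A_r(x)$, that strictly decrease in lexicographic order and such that the coordinates of $g_\ell$ sum to at most $\ell$.*

*Proof.* For $r=1$, take $g_\ell=2x-\ell$. To pass from $r$ to $r+1$, put $t_i=A_r^{(i)}(1)$. For each $0\le i<x$, let $g'_j$, for $t_i\le j<t_{i+1}$, be the sequence for the parameters $(r,t_i)$. Set

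$$g_{j+x-1}=(x-1-i,\;g'_j).$$

These vectors decrease lexicographically and satisfy the bound on coordinate sums. Their indices run from $x$ to $A_{r+1}(x)+x-2$, which covers the required range. ∎

**Lemma S2.** *Let $N$ be even, let $1\le d\le N/2$, and let $w_1,w_2,\ldots\ge0$ have sum at most 1. There is a $d$-regular task graph $G$ such that, for every $r\ge1$ and every $\gamma\le\min\{dN,A_r(q)\}$,*

$$\tilde\phi_G(\gamma)\ge\frac{w_r2^{-r}}{240}\,\Phi(\gamma).$$

*Proof.* Put $N'=N/2$ and $\ell_0=\lceil\log q\rceil+1$. For every $r\ge 1$,

$$A_{r+1}(\ell_0)=A_r(A_{r+1}(\ell_0-1))\ge A_r(2^{\ell_0-1})\ge A_r(q).\tag{S2}$$

*Scales.* Fix $r$ with $w_rN'\ge1$, and let $m=\lfloor\log(w_rN')\rfloor$. We define a bipartite graph $B_r$ with $\{0,\dots,2^m-1\}$ on each side. Write $u_1,\dots,u_m$ for the binary digits of $u$, most significant first.

Take the vectors $g_\ell\in\mathbb Z_{\ge0}^{r+1}$, for $\ell_0\le\ell<A_{r+1}(\ell_0)$, from Lemma S1. Put

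$$L_\ell=\ell+r+1,\qquad S_\ell=\{i+g_\ell(1)+\dots+g_\ell(i):1\le i\le r+1\}.$$

Thus $S_\ell$ is an $(r+1)$-subset of $[L_\ell]$. For each such $\ell$ with $L_\ell\le m$, call $(u,v)$ an *edge of scale $\ell$* if

$$u_p=v_p=0\quad(p\in S_\ell),\qquad u_p+v_p=1\quad(p\in[L_\ell]\setminus S_\ell).$$

Let $B_r$ consist of the edges of all scales. Those of scale $\ell$ form $2^\ell$ node-disjoint complete bipartite modules, each with $2^{m-L_\ell}$ nodes per side.

*Each scale is induced.* Let $\ell'\ne\ell$ be another scale. We claim that some $p\in S_\ell\setminus S_{\ell'}$ satisfies $p\le L_{\ell'}$.

- If $\ell'>\ell$, any element of $S_\ell\setminus S_{\ell'}$ will do. One exists because the two sets are distinct and have equal size.
- If $\ell'<\ell$, let $i$ be the first coordinate at which $g_\ell$ and $g_{\ell'}$ differ. The two sets share their first $i-1$ elements, and the $i$th element $p$ of $S_\ell$ is smaller than the $i$th element of $S_{\ell'}$. Hence $p\notin S_{\ell'}$ and $p<L_{\ell'}$.

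Every edge $(u,v)$ of scale $\ell'$ has $u_p+v_p=1$, whereas digit $p$ vanishes on every node of scale $\ell$. So no edge of scale $\ell'$ joins two nodes of scale $\ell$.

*Completion to a regular graph.* On the edges of scale $\ell$, the leading $L_\ell$ digits make a constant contribution to $u+v$. The sum $u+v$ therefore takes at most $2^{m-L_\ell+1}\le2^{m-\ell-1}$ values on that scale, and at most $2^{m-\ell_0}$ values on $B_r$.

Translate the graphs $B_r$ onto disjoint intervals of $\{0,\dots,N'-1\}$, and let $B$ be their union. On $B$, the sum $u+v$ takes at most $N'2^{-\ell_0}\le N'/q\le d$ values. Choose a set $\Sigma\subseteq\mathbb Z_{N'}$ of size $d$ that contains their residues.

Let $I=O=\mathbb Z_{N'}\times\{0,1\}$. For every pair $u,v$ with $u+v\in\Sigma$ and each $i\in\{0,1\}$, join the input $(u,i)$ to the output $(v,i)$ if $(u,v)\in B$, and to the output $(v,1-i)$ otherwise. The resulting graph $G$ is $d$-regular, and its nodes with second coordinate 0 induce $B$. Consequently, tasks from distinct modules of one scale are independent in $G$.

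*Reward.* Fix $r$ with $w_r>0$ and a load $\gamma\le\min\{dN,A_r(q)\}$. If $\gamma\le1/\rho$, then (S1) suffices. Otherwise $\Phi(\gamma)=z$. Choose the integer $L$ with

$$w_rz/4<2^L\le w_rz/2,$$

and put $\ell=L-r-1$, so that $w_r2^{-r}z<2^{\ell+3}$.

If $\ell<\ell_0$, then $w_r2^{-r}z<16q\le80/\rho$, and (S1) again suffices.

If $\ell\ge\ell_0$, then $2^L\le w_rN'$, so $B_r$ exists and $L\le m$. Also $\ell<z\le\gamma\le A_{r+1}(\ell_0)$ by (S2). Thus scale $\ell$ is present in $B_r$. Since $2^m>w_rN'/2$, each of its modules contains

$$4^{m-L}>\frac{N^2}{4z^2}=\frac M{4\gamma}$$

tasks. A given module therefore meets $T$ with probability at least $1-e^{-1/4}>1/5$. Selecting one requested task from each module that meets $T$ gives

$$\tilde\phi_G(\gamma)\ge2^\ell/5\ge w_r2^{-r}z/40.\qquad∎$$

**Proof of Theorem 1(b).** Apply Lemma S2 with $w_{R(\Gamma)}=1$ and all other weights zero. ∎

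**Proof of Theorem 2(b).** Apply Lemma S2 with $w_r=1/(2r^2)$, along even $N\to\infty$ with $d=\rho N$ an integer. At load $\gamma$, use $r=R(\gamma)$. Since $1\le\tilde\phi_G(\gamma)\le\gamma$, a diagonal subsequence of the reward curves converges pointwise. ∎

**Proof of the lower bound in Proposition 1.** By (S1), we may assume $\gamma>1/\rho$. Choose $L$ with $z/4<2^L\le z/2$. If $L<\ell_0$, then $z<8q\le40/\rho$, and (S1) applies to any $d$-regular graph.

Otherwise, let $B$ consist of a single scale, with $m=\lfloor\log N'\rfloor$, initial segment $[L]$ and no reserved digits. Its edges have at most $2^{m-L+1}\le N'/q\le d$ sums, so the same completion applies. The same estimate of the reward gives $2^L/5\ge z/20$. ∎

## S3. Extraction of a profile from a large reward

From now on, $G$ is an arbitrary task graph.

**Lemma S3.** *Let $0<a\le1$, and let $n\ge\max\{2^{16},1/a\}$ be an integer. Suppose that a load $\gamma$ satisfies $z\ge n^4$ and $\tilde\phi_G(\gamma)\ge az$. Then there is a profile $\pi$ with*

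$$c(\pi)\le2\log(1/a)+8,\qquad\kappa(\pi)\le1/n,\qquad D(\pi)\le z.$$

*Proof.* Let $k=\lfloor az\rfloor$. Since

$$k\le\mathbb E\,\alpha(T)\le k-1+\gamma\Pr[\alpha(T)\ge k],$$

the event $\alpha(T)\ge k$ has probability at least $1/\gamma$. Condition on this event, and choose an independent $k$-set $\mathcal M\subseteq T$ by a fixed rule. Each value of $\mathcal M$ has probability at most $\gamma(\gamma/M)^k$, so

$$H(\mathcal M)\ge k\log(M/\gamma)-\log\gamma.$$

List $\mathcal M$ in uniformly random order as $\xi_i=(X_i,Y_i)$, for $1\le i\le k$. For $0\le s\le n^2$, put

$$Z_s=(\xi_1,\dots,\xi_s),\qquad\mathcal M_s=\{\xi_{s+1},\dots,\xi_k\},\qquad k'=k-s.$$

The hypotheses give $az\ge z/n\ge n^3$. Hence

$$k'\ge\frac{az}2\ge\frac z{2n}\ge2(n^2+1)\log z\ge(s+1)\log\gamma.$$

The pair $(Z_s,\mathcal M_s)$ determines $\mathcal M$, and $H(Z_s)\le s\log M$. Therefore

$$H(\mathcal M_s\mid Z_s)\ge k'\log\frac M\gamma-(s+1)\log\gamma\ge k'\Big(2\log\frac Nz-1\Big).\tag{S3}$$

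Given $Z_s$, the remaining tasks are exchangeable. Their common conditional law is a profile $\pi_s$ that depends on $Z_s$. We bound its three parameters in expectation.

*Divergence.* Subadditivity gives $H(\mathcal M_s\mid Z_s)\le k'H(\xi_k\mid Z_s)$. By (S3),

$$\mathbb E\,D(\pi_s)\le2\log z+1.\tag{S4}$$

*Cost.* Given $Z_s$ and the set of inputs of $\mathcal M_s$, all $k'!$ orders of these inputs are equally likely. The entropy of this set given $Z_s$ is therefore at most $k'H(X_k\mid Z_s)-\log k'!$. The same holds for the outputs. The two sets determine $\mathcal M_s$, because it is an induced matching. Using $k'!\ge(k'/e)^{k'}$, we obtain

$$H(\mathcal M_s\mid Z_s)\le k'\big(H(X_k\mid Z_s)+H(Y_k\mid Z_s)-2\log(k'/e)\big).$$

Comparison with (S3) yields

$$\mathbb E\,c(\pi_s)\le2\log(ez/k')+1\le c_0,\qquad c_0:=2\log(1/a)+6.\tag{S5}$$

*Crosstalk.* By the chain rule, and by (S5) at $s=n^2$,

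$$\sum_{s=0}^{n^2-1}\mathrm I(X_{s+1};Y_k\mid Z_s)\le\mathrm I(Z_{n^2};Y_k)\le\log N-H(Y_k\mid Z_{n^2})\le c_0.$$

Fix an $s$ whose summand is at most $c_0/n^2$. The pair $(X_{s+1},Y_k)$ never lies in $E$, because $\mathcal M$ is induced and $s+1<k$. Under the product of its conditional marginals, it lies in $E$ with probability $\kappa(\pi_s)$. By (2), the mutual information at each value of $Z_s$ is at least $-\log(1-\kappa(\pi_s))\ge\kappa(\pi_s)$. Hence

$$\mathbb E\,\kappa(\pi_s)\le c_0/n^2.\tag{S6}$$

By (S4)–(S6), some value of $Z_s$ gives a profile $\pi$ with

$$c(\pi)+\frac{n^2\kappa(\pi)}{c_0}+\frac{D(\pi)}{2\log z+1}\le c_0+2.$$

All three terms are nonnegative, and $c_0+2\le2\log n+8\le\sqrt n$. It follows that $c(\pi)\le c_0+2$, that $\kappa(\pi)\le1/n$, and that $D(\pi)\le\sqrt n\,(2\log z+1)\le z$. ∎

## S4. Averaging of profiles at separated scales

For an integer $n\ge2^{16}$, write $t(n)=2^{2^{n^3}}$.

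**Lemma S4.** *Let $n\ge2^{16}$, $t=t(n)$ and $n=b_0\le b_1\le\dots\le b_t$. Suppose that $C\le n$, and that the profiles $\pi_1,\dots,\pi_t$ satisfy*

$$c(\pi_j)\le C,\qquad\kappa(\pi_j)\le2^{-b_{j-1}^3},\qquad D(\pi_j)\le b_j.$$

*Then the average $\bar\pi$ of some nonempty subfamily satisfies*

$$c(\bar\pi)\le C-2+n^{-1/2},\qquad\kappa(\bar\pi)\le1/n,\qquad D(\bar\pi)\le b_t.$$

*Proof.* The bound on $D$ holds for every average, by convexity. Set

$$\varepsilon=\frac1{7n},\qquad K=2^{(n+1)/\varepsilon},\qquad\tau=\frac\varepsilon K,\qquad\lambda=\frac{16K}{\varepsilon^2}.$$

Inner products and norms refer to the uniform probability measures on $I$ and $O$. Let $\mu_j,\nu_j$ be the marginals of $\pi_j$, with densities $f_j=N\mu_j$ and $g_j=N\nu_j$. Obtain $f'_j$ and $g'_j$ by replacing all values above $K$ by zero.

The set $\{f_j>K\}$ has relative size at most $1/K$. By (3), the truncation removes mass at most $(n+1)/\log K=\varepsilon$ from $\mu_j$, and likewise from $\nu_j$. Also $\|f'_j\|,\|g'_j\|\le\sqrt K$.

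*Step 1: a large subfamily whose averages have small crosstalk.* Define

$$(Wg)(x)=\frac1N\sum_{y:(x,y)\in E}g(y),$$

so that $(\mu_i\otimes\nu_j)(E)=\langle f_i,Wg_j\rangle$. The squared singular values of $W$ sum to $\rho\le1$, so at most $\tau^{-2}$ singular values exceed $\tau$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding right singular vectors.

The ball of radius $\sqrt K$ in this span can be covered by $(3\sqrt K/\tau)^{\tau^{-2}}$ balls of radius $\tau$. Since

$$\lambda+\tau^{-2}\log(3\sqrt K/\tau)\le K^3\le2^{n^3}=\log t,$$

there is a set $\mathcal J$ of $2^\lambda$ indices whose vectors $\Pi g'_j$ lie in one such ball. For $i,j\in\mathcal J$,

$$\|W(g'_j-g'_i)\|\le2\tau+2\tau\sqrt K\le4\tau\sqrt K.$$

Consequently,

$$(\mu_i\otimes\nu_j)(E)\le2\varepsilon+\langle f'_i,Wg'_j\rangle\le2\varepsilon+4\tau K+\kappa(\pi_i)\le7\varepsilon.$$

Every average of profiles indexed in $\mathcal J$ therefore has crosstalk at most $1/n$.

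*Step 2: earlier tasks avoid later supports.* Let $U_j=\{f_j\ge\varepsilon\}$ and $V_j=\{g_j\ge\varepsilon\}$. Then

$$\mu_j(U_j)\ge1-\varepsilon,\qquad\nu_j(V_j)\ge1-\varepsilon.\tag{S7}$$

Write $b=b_{j-1}\ge n$. The relative size of $E\cap(U_j\times V_j)$ in $I\times O$ is at most

$$\kappa(\pi_j)/\varepsilon^2\le49n^2\,2^{-b^3}\le2^{-(b+1)/\varepsilon}.$$

For $i<j$, the profile $\pi_i$ is supported on $E$ and has $D(\pi_i)\le b$. By (3), $\pi_i(U_j\times V_j)\le\varepsilon$. Inclusion–exclusion gives

$$\mu_i(U_j)+\nu_i(V_j)\le1+\varepsilon\qquad(i<j).\tag{S8}$$

*Step 3: removing the order restriction.* Consider the vectors $v_j=(\mathbf 1_{U_j},\mathbf 1_{V_j})$ in $L^2(I)\oplus L^2(O)$. They satisfy $\|v_j\|^2\le2$. Write $v_J$ for their average over an index set $J$.

Bisect the ordered set $\mathcal J$ repeatedly, for $\lambda$ levels. A block $J$ with earlier half $J^-$ and later half $J^+$ satisfies

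$$\tfrac12\big(\|v_{J^-}\|^2+\|v_{J^+}\|^2\big)-\|v_J\|^2=\tfrac14\|v_{J^-}-v_{J^+}\|^2.$$

Average this identity over the blocks of each level, and sum over the levels. The left side telescopes to at most 2. Hence some block has $\|v_{J^-}-v_{J^+}\|^2\le8/\lambda$.

Fix this block. Let $\bar\pi$ be the average of the $\pi_i$ over $i\in J^-$, with marginals $\bar\mu$ and $\bar\nu$. Put

$$P=\frac1{|J^-|}\sum_{j\in J^-}\bar\mu(U_j),\qquad Q=\frac1{|J^-|}\sum_{j\in J^-}\bar\nu(V_j).$$

Let $u$ be the average of $(f'_i,g'_i)$ over $J^-$, so that $\|u\|\le\sqrt{2K}$. Every index in $J^-$ precedes every index in $J^+$, so (S8) gives $\langle u,v_{J^+}\rangle\le1+\varepsilon$. Therefore

$$P+Q\le2\varepsilon+\langle u,v_{J^-}\rangle\le2\varepsilon+\langle u,v_{J^+}\rangle+\sqrt{16K/\lambda}\le1+4\varepsilon.\tag{S9}$$

*Step 4: the saving in cost.* Choose $j$ uniformly from $J^-$, and then draw $X$ from $\mu_j$. By (S7), the event $X\in U_j$ has probability at least $1-\varepsilon$. Under the product of the marginals of $(j,X)$, it has probability $P$. By (2),

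$$\mathbb E_jD(\mu_j)-D(\bar\mu)=\mathrm I(j;X)\ge(1-\varepsilon)\log(1/P)-h(\varepsilon).$$

The same inequality holds for the outputs, with $Q$ in place of $P$. By (S9), $PQ\le(1+4\varepsilon)^2/4$. Adding the two inequalities gives

$$c(\bar\pi)\le C-(1-\varepsilon)\big(2-2\log(1+4\varepsilon)\big)+2h(\varepsilon)\le C-2+14\varepsilon+2h(\varepsilon).$$

Finally, $h(\varepsilon)\le\varepsilon\log(e/\varepsilon)$. For $n\ge2^{16}$, this gives

$$14\varepsilon+2h(\varepsilon)\le\frac{14+2\log(7en)}{7n}\le n^{-1/2}.\qquad∎$$

## S5. Derivation of the upper bounds

For $0<a\le1$, define

$$n_1=\max\{2^{16},q,\lceil1/a\rceil\},\qquad C_r=2\log(1/a)+8-r\big(2-n_1^{-1/2}\big),$$

and let $r_*=\lceil\log(1/a)\rceil+5$. Since $r_*\le C_0\le\sqrt{n_1}$, we have $C_{r_*}\le-2+1<0$. No profile can therefore have cost at most $C_{r_*}$.

**Proof of Theorem 1(a).** Let

$$a=\min_{\gamma\le\Gamma}\frac{\tilde\phi_G(\gamma)}{\Phi(\gamma)}.$$

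Then $a>0$, and the load $\gamma=1$ shows that $a\le1$. Put $F_r(n)=A_{r+3}(A_3(n))$. We prove the following by induction on $r\ge0$.

*Claim. If $n\ge n_1$ is an integer and $F_r(n)\le\Gamma$, then some profile satisfies $c(\pi)\le C_r$, $\kappa(\pi)\le1/n$ and $D(\pi)\le F_r(n)$.*

For $r=0$, use the load $\gamma=n^8\le F_0(n)$. Since $\gamma\ge q\ge1/\rho$, we have $\Phi(\gamma)=z$ and $n^4\le z\le\gamma$. Lemma S3 gives the profile.

Now assume the claim for $r$, and suppose that $F_{r+1}(n)\le\Gamma$. Write $A=A_{r+3}$ and $t=t(n)$, and define

$$b_j=A^{(3j)}(n)\quad(0\le j\le t),\qquad m_j=2^{b_{j-1}^3}\quad(1\le j\le t).$$

Since $b_{j-1}\ge2^{16}$, we have $n_1\le m_j\le A_3(b_{j-1})$. Hence $F_r(m_j)\le A^{(3)}(b_{j-1})=b_j$. Also, by (1) and the inequality $n+3t\le A_3(n)$,

$$b_t\le A_{r+4}(n+3t)\le F_{r+1}(n)\le\Gamma.$$

The induction hypothesis thus applies to each $m_j$. It gives profiles $\pi_1,\dots,\pi_t$ that satisfy the hypotheses of Lemma S4 with $C=C_r$. That lemma proves the claim for $r+1$.

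Since $C_{r_*}<0$, the claim forces $\Gamma<F_{r_*}(n_1)$.

It remains to express this bound in terms of $q$. The number $A_{r_*+3}(q)$ is at least $q$ and at least $A_3(4)=2^{16}$. By (1), it is also at least $A_2(q+r_*+1)\ge2^{r_*}\ge\lceil1/a\rceil$. Thus $n_1\le A_{r_*+3}(q)$. Applying (1) twice more,

$$\Gamma<F_{r_*}(n_1)\le A_{r_*+3}^{(3)}(q)\le A_{r_*+4}(q+3)\le A_{r_*+7}(q).$$

Therefore $R(\Gamma)\le r_*+7\le\log(1/a)+13$, that is, $a\le2^{13-R(\Gamma)}$. ∎

**Proof of Theorem 2(a).** Fix $\Gamma$. By Theorem 1(a) and the pigeonhole principle, one load $\gamma\le\Gamma$ satisfies the bound of that theorem for infinitely many $G_i$. For this load,

$$1\le\psi(\gamma)\le2^{13-R(\Gamma)}\Phi(\gamma)\le2^{13-R(\gamma)}\Phi(\gamma).$$

As $\Gamma\to\infty$, the first two inequalities force $\gamma\to\infty$. This proves the bound for infinitely many loads.

Suppose next that $\psi(\gamma)$ is not $o(\sqrt\gamma)$. Then there is an $a\in(0,1]$ such that $\psi(\gamma)>a\sqrt{\gamma/\rho}$ for infinitely many $\gamma$. We claim that, for every $r\ge0$ and every integer $n\ge n_1$, there is an integer $b\ge n$ such that all but finitely many $G_i$ have a profile with

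$$c(\pi)\le C_r,\qquad\kappa(\pi)\le1/n,\qquad D(\pi)\le b.$$

For $r=0$, fix one of these loads with $z\ge n^4$ and apply Lemma S3. To pass from $r$ to $r+1$, start with $b_0=n$. For $j=1,\dots,t(n)$, obtain $b_j$ from the induction hypothesis with $2^{b_{j-1}^3}$ in place of $n$. This excludes only finitely many graphs in total, and Lemma S4 applies to all the others, with $b=b_{t(n)}$.

At $r=r_*$, the claim produces a profile of negative cost, which is impossible. ∎

## References

[1] S. F. Feng, M. Schwemmer, S. J. Gershman and J. D. Cohen, Multitasking versus multiplexing: toward a normative account of limitations in the simultaneous execution of control-demanding behaviors, *Cogn. Affect. Behav. Neurosci.* **14**, 129 (2014).

[2] S. Musslick et al., Controlled vs. automatic processing: a graph-theoretic approach to the analysis of serial vs. parallel processing in neural network architectures, *Proc. Cognitive Science Society* (2016).

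[3] G. Petri, S. Musslick, B. Dey, K. Özcimder, D. Turner, N. K. Ahmed, T. L. Willke and J. D. Cohen, Topological limits to parallel processing capability of network architectures, arXiv:1708.03263.

[4] N. Alon et al., A graph-theoretic approach to multitasking, *Advances in Neural Information Processing Systems* (2017), arXiv:1611.02400.

[5] N. Alon et al., Multitasking capacity: hardness results and improved constructions, *SIAM J. Discrete Math.* **34**, 885 (2020).

[6] M. Doležal, J. Hladký and A. Máthé, Cliques in dense inhomogeneous random graphs, *Random Struct. Algorithms* **51**, 275 (2017).

[7] G. McKinley, Super-logarithmic cliques in dense inhomogeneous random graphs, arXiv:1903.01495.

[8] R. E. Tarjan, Efficiency of a good but not linear set union algorithm, *J. ACM* **22**, 215 (1975).

[9] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen, Ackermannian and primitive-recursive bounds with Dickson's Lemma, *Proc. LICS*, 269 (2011).

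[10] I. Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, *Combinatorics (Keszthely, 1976)*, 939 (1978).

[11] J. Fox, H. Huang and B. Sudakov, On graphs decomposable into induced matchings of linear sizes, arXiv:1512.07852.

[12] S. Behnezhad and A. Ghafari, Fully dynamic matching and ordered Ruzsa–Szemerédi graphs, *Proc. FOCS*, 314 (2024).

[13] I. Tomon, Independent sets in degree-bounded graphs, arXiv:2611.41156.

[14] J. Fox, A new proof of the graph removal lemma, *Ann. Math.* **174**, 561 (2011).

[15] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA* (2012).

[16] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19**, 175 (1999).

[17] A. Drucker, High-confidence predictions under adversarial uncertainty, *Proc. ITCS* (2012).
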